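\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Spt}{Spt}

\title{Uniqueness of multi-marginal optimal plans via an alternating random walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Ahmadpoor and Moameni: an $N$-marginal Monge--Kantorovich problem on Polish spaces has exactly one solution if its optimal plans, and their projections onto the first $j$ factors, are extreme with respect to the corresponding reduced costs. The two marginal criterion of Moameni and Rifford, which the original proof quotes, is proved along the way. Two different plans with the same marginals generate a stationary random walk. Extremality forces a Kantorovich potential to be eventually strictly monotone along this walk, and stationarity forbids that. The argument needs no decomposition into a graph and an antigraph, no measurability of maximizers, and no regularity of the reduced costs.
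\end{abstract}

\section{Introduction}

The purpose of this note is to simplify the proof of a uniqueness criterion in multi-marginal optimal transport. Let $X_1,\ldots,X_N$ be Polish spaces with Borel probability measures $\mu_1,\ldots,\mu_N$, and write $\Pi(\mu_1,\ldots,\mu_N)$ for the Borel probability measures on $\prod_{k=1}^N X_k$ having these marginals. A lower semi-continuous cost $c:\prod_{k=1}^N X_k\to[0,\infty]$ gives rise to the Monge--Kantorovich problem
\begin{equation}\tag{MKP}\label{MKP}
\inf\bigg\{\int c\,d\lambda\ :\ \lambda\in\Pi(\mu_1,\ldots,\mu_N)\bigg\}
\end{equation}
and to its dual
\begin{equation}\tag{DMKP}\label{DMKP}
\sup\bigg\{\sum_{k=1}^N\int\varphi_k\,d\mu_k\ :\ \varphi_k\in L_1(X_k,\mu_k),\ \ \sum_{k=1}^N\varphi_k\le c\ \text{ everywhere}\bigg\}.
\end{equation}
Minimizers of the first problem are \emph{optimal plans}, and maximizers of the second are \emph{potentials}.

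For $N=2$, uniqueness is usually obtained from the twist condition, which puts every optimal plan on a graph \cite{Villani}. The sub-twist condition allows the union of a graph and an antigraph \cite{AKM,CMN}. More general sets carrying only one plan were studied by Bene\v s and \v St\v ep\'an \cite{BS}, Hestir and Williams \cite{HW}, Bianchini and Caravenna \cite{BC}, and Moameni \cite{Moameni}. In this line of work, Moameni and Rifford \cite{MR} introduced $c$-extreme and $(c,P)$-extreme minimizing sets and showed that such a set carries a single plan.

For $N\ge3$, conditions giving a unique plan on a graph are found in \cite{GS,KP}, and plans on several graphs are treated in \cite{MP}. Ahmadpoor and Moameni \cite{AM} use the potentials to define a reduced cost $c_j$ on $X_1\times\cdots\times X_j$. Their main theorem \cite[Theorem 3.2]{AM} gives uniqueness for \eqref{MKP} when, for every $j\geq 2$, the projection of every optimal plan onto this space is $c_j$-extreme. They show that each projection solves a reduced problem, apply the theorem of \cite{MR} to it, and then pass the property of being an extreme point from one level to the next. The same route is taken in \cite[Theorem 7.8]{AM2}. The difficulty lies in the two marginal theorem.

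The shortest proof of a two marginal theorem of this kind known to us is that of Moameni and Temgoua \cite[Section 3.1]{MT}, written for continuous costs on compact spaces. Using ideas from \cite{HW,MR}, they split the set into the graph of a map $h$ and the antigraph of a map $g$. They prove that $h$ is Borel by a compactness argument, and that $g$ is Borel by the Lusin--Souslin theorem. The marginal equations for the difference of two plans then yield a measure invariant under $h\circ g$. This measure vanishes because a potential increases strictly under $h\circ g$.

We keep two ideas from that proof: subtracting the two plans, and using a potential as a monotone quantity. The decomposition, the two maps, their measurability and the invariance computation are all dropped. We walk at random through the set, using the positive and negative parts of the difference in turn, and apply the definition of extremality to four consecutive points of the walk. What remains is the fact that a bounded monotone sequence converges. Since the hypothesis is only used pointwise, Polish spaces and discontinuous costs require no extra work. This matters here, because $c_j$ is an infimum over a possibly uncountable set and has no evident regularity.

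The walk itself is a known device. Beiglb\"ock \cite{Beiglbock} used a stationary process alternating between two plans to show that cyclically monotone plans are optimal. Disintegrations of the two parts of a perturbation in opposite directions also occur in \cite{ELN}, and deterministic alternating chains are central to the uniqueness results of McCann and Rifford \cite{McR}. Our contribution is Lemma \ref{valley} and the resulting proof of the theorems of \cite{AM,MR}.

Section \ref{two} contains the definitions and the two marginal argument. In Section \ref{many} we deduce the theorem of Ahmadpoor and Moameni and its version for partitions. The textbook facts that we use are stated in Section \ref{appendix}.

\section{Preliminaries and the two marginal problem}\label{two}

All spaces are Polish and all measures are Borel. A measure is \emph{concentrated} on a set, and the set has \emph{full measure}, if the complement of the set lies in a Borel null set. The support of $\tau$ is denoted by $\Spt(\tau)$.

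\subsection{Extreme sets}

Fix probability spaces $(X,\mu)$ and $(Y,\nu)$, a function $c:X\times Y\to[-\infty,\infty]$ and a set $\mathcal S\subseteq X\times Y$. For $x\in X$ put
\[
F(x)=\{y\in Y\ :\ (x,y)\in\mathcal S\},\qquad f(x)=\argmax_{y\in F(x)}c(x,y).
\]
The following notions come from \cite{MR}. We use them in the form given in \cite[Section 2.1]{AM}.

\begin{definition}\label{extreme}
The set $\mathcal S$ is \emph{$c$-extreme} if there are sets $X_0\subseteq X$ and $Y_0\subseteq Y$, of full measure for $\mu$ and $\nu$, such that
\begin{enumerate}
\item[(i)] $f(x)\ne\emptyset$ whenever $x\in X_0$ and $F(x)\neq\emptyset$;
\item[(ii)] for distinct $x_1,x_2\in X_0$ and all $w_1\in f(x_1)$, $w_2\in f(x_2)$,
\[
\big(F(x_1)\setminus\{w_1\}\big)\cap\big(F(x_2)\setminus\{w_2\}\big)\cap Y_0=\emptyset .
\]
\end{enumerate}
Let $P=\{Y_i\}_{i\in\mathbb I}$, $\mathbb I\subseteq\{1,2,\ldots\}$, be a Borel partition of $Y$. The set $\mathcal S$ is \emph{$(c,P)$-extreme} if the same holds with $f$ replaced by
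\[
f_P(x)=\argmax_{y\in F(x)\cap Y_{\iota(x)}}c(x,y),\qquad \iota(x)=\min\{i\ :\ F(x)\cap Y_i\ne\emptyset\},
\]
where $f_P(x)=\emptyset$ if $F(x)=\emptyset$. A plan $\tau\in\Pi(\mu,\nu)$ is called $c$-extreme, or $(c,P)$-extreme, if $\Spt(\tau)$ is.
\end{definition}

\subsection{Uniqueness on extreme sets}

Here is the criterion of Moameni and Rifford in the generality that we need. No measurability is required of $c$, $u$ or $\mathcal S$.

\begin{theorem}\label{twomarginal}
Let $\mathcal S$ be $c$-extreme or $(c,P)$-extreme. Let $u:X\to\mathbb R$ be any function and let $v:Y\to\mathbb R$ be Borel. Then at most one element of $\Pi(\mu,\nu)$ is concentrated on
\[
\{(x,y)\in\mathcal S\ :\ c(x,y)=u(x)+v(y)\}.
\]
\end{theorem}

The proof rests on the next lemma. On finite spaces the lemma is clear: the difference of two plans contains a cycle, and one takes the point of $Y$ on this cycle where $\theta$ is smallest. In general there may be no cycle, and a stationary walk takes its place.

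\begin{lemma}\label{valley}
Suppose that two different plans $\tau',\tau''\in\Pi(\mu,\nu)$ are concentrated on a set $K$, and let $\theta:Y\to\mathbb R$ be Borel. Then $K$ contains a \emph{valley}, that is, points $(x,y^-)$, $(x,y)$, $(x',y)$, $(x',y^+)$ with
\[
x\neq x',\qquad y^-\neq y\neq y^+,\qquad \theta(y^-)\ge\theta(y)\le\theta(y^+).
\]
The case $y^-=y^+$ is allowed.
\end{lemma}

\begin{proof}
Replacing $\theta$ by $\arctan\theta$, we may assume that $\theta$ is bounded. The positive and negative parts of $\tau'-\tau''$ are non-zero and have the same marginals. Normalize them to probability measures $\alpha$ and $\beta$, with common marginals $\tilde\mu$ and $\tilde\nu$. They are concentrated on disjoint Borel sets $A\subseteq K$ and $B\subseteq K$, respectively.

Draw $y_0$ with law $\tilde\nu$. For $n=1,2,\ldots$, draw $x_n$ from the conditional law of $\alpha$ given $y_{n-1}$, and then $y_n$ from the conditional law of $\beta$ given $x_n$. If $y_{n-1}$ has law $\tilde\nu$, then $(x_n,y_{n-1})$ has law $\alpha$. Hence $x_n$ has law $\tilde\mu$, the pair $(x_n,y_n)$ has law $\beta$, and $y_n$ again has law $\tilde\nu$. Thus the law of $(y_{n-1},y_n)$ does not depend on $n$, and almost surely
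\[
(x_n,y_{n-1})\in A\quad\text{and}\quad(x_n,y_n)\in B\qquad\text{for all }n\ge1 .
\]
As $A$ and $B$ are disjoint, this gives $y_{n-1}\ne y_n$ and $x_n\ne x_{n+1}$.

Suppose that $K$ contains no valley, and put $t_n=\theta(y_n)$. Looking at the points $(x_n,y_{n-1})$, $(x_n,y_n)$, $(x_{n+1},y_n)$, $(x_{n+1},y_{n+1})$, we find that almost surely
\begin{equation}\label{descent}
t_{n-1}\ge t_n\quad\Longrightarrow\quad t_n>t_{n+1}\qquad\text{for all }n\ge1 .
\end{equation}
So the bounded sequence $(t_n)$ either increases forever or decreases from some index on. In both cases it converges, and $\mathbb E|t_n-t_{n-1}|\to0$ by bounded convergence. But this expectation does not depend on $n$, so it is zero. Therefore $t_0=t_1=t_2$ almost surely, which contradicts \eqref{descent}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{twomarginal}]
Suppose that there are two such plans. Both are concentrated on
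\[
K=\{(x,y)\in\mathcal S\cap(X_0\times Y_0)\ :\ c(x,y)=u(x)+v(y)\}.
\]
Let $\mathcal S$ be $c$-extreme, and take a valley in $K$ for $\theta=v$. Then $c(x,y^-)\ge c(x,y)$, so
\begin{equation}\label{up}
y\in f(x)\quad\Longrightarrow\quad y^-\in f(x).
\end{equation}
Since $f(x)$ is non-empty by (i), it contains a point $w\ne y$. In the same way, using $y^+$, the set $f(x')$ contains a point $w'\neq y$. Thus $y\in(F(x)\setminus\{w\})\cap(F(x')\setminus\{w'\})\cap Y_0$, contrary to (ii).

If $\mathcal S$ is $(c,P)$-extreme, take instead $\theta=\arctan v-\pi i$ on $Y_i$. Only \eqref{up} has to be checked for $f_P$. Let $y\in f_P(x)$. The inequality $\theta(y^-)\ge\theta(y)$ puts $y^-$ in a cell of index at most $\iota(x)$, hence in $Y_{\iota(x)}$ by minimality. It then gives $v(y^-)\ge v(y)$, so $y^-\in f_P(x)$.
\end{proof}

\section{Reduction to two marginals}\label{many}

We return to \eqref{MKP}, and assume that some plan has finite cost. As in \cite{AM}, a solution $(\varphi_1,\ldots,\varphi_N)$ of \eqref{DMKP} is part of the data, since the reduced costs are defined through it. We allow the $\varphi_k$ to take the value $-\infty$. By Kantorovich duality, the non-negative function $c-\sum_k\varphi_k$ has integral zero against every optimal plan. Hence
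\begin{equation}\label{contact}
\sum_{k=1}^N\varphi_k\le c\ \text{ everywhere, with equality $\lambda$-a.e.\ for every optimal plan $\lambda$.}
\end{equation}
Let $\pi_j$ be the projection onto $X_1\times\cdots\times X_j$, and write $\lambda_j=\pi_j\#\lambda$ for the image of a plan $\lambda$. The reduced costs are $c_N=c$ and
\begin{equation}\label{reduced}
c_j(x_1,\ldots,x_j)=\inf_{x_{j+1},\ldots,x_N}\bigg\{c(x_1,\ldots,x_N)-\sum_{k>j}\varphi_k(x_k)\bigg\},\qquad 2\le j<N .
\end{equation}
With $Z_j=X_1\times\cdots\times X_{j-1}$, we regard $c_j$ as a function on $Z_j\times X_j$ and $\lambda_j$ as an element of $\Pi(\lambda_{j-1},\mu_j)$. Definition \ref{extreme} is applied to $\lambda_j$ in this sense.

We need only one property of $c_j$. It is the pointwise form of the computation in \cite[Proposition 3.1]{AM}.

\begin{proposition}\label{split}
If $\lambda$ is optimal and $2\le j\le N$, then $\lambda_j$-almost everywhere $c_j=\sum_{k\le j}\varphi_k$, with all terms finite.
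\end{proposition}

\begin{proof}
By inner regularity, $\lambda$ is concentrated on a $\sigma$-compact set $\Gamma$ on which equality holds in \eqref{contact}. Let $(x_1,\ldots,x_N)\in\Gamma$. All $\varphi_k(x_k)$ are finite because $c\ge0$. By \eqref{contact}, every competitor in \eqref{reduced} gives at least $\sum_{k\le j}\varphi_k(x_k)$, and the competitor $(x_{j+1},\ldots,x_N)$ gives exactly this value. So the identity holds on $\pi_j(\Gamma)$, which is $\sigma$-compact and has full $\lambda_j$-measure.
\end{proof}

We can now prove the main theorem, which is \cite[Theorem 3.2]{AM}.

\begin{theorem}[Ahmadpoor--Moameni]\label{main}
Let $X_1,\ldots,X_N$ be Polish spaces with Borel probability measures $\mu_1,\ldots,\mu_N$. Let $c:\prod_{k=1}^NX_k\to[0,\infty]$ be lower semi-continuous, suppose that some plan has finite cost, and let $c_2,\ldots,c_N$ be as above. If $\lambda_j$ is $c_j$-extreme on $Z_j\times X_j$ for every optimal plan $\lambda$ and every $j=2,\ldots,N$, then \eqref{MKP} has exactly one solution.
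\end{theorem}

\begin{proof}
A solution exists by Theorem \ref{duality}. Suppose that $\lambda'\ne\lambda''$ are solutions, so that $\lambda=\frac12(\lambda'+\lambda'')$ is one as well. Let $j$ be the first index with $\lambda'_j\ne\lambda''_j$. Then $j\ge2$, and both $\lambda'_j$ and $\lambda''_j$ belong to $\Pi(\lambda_{j-1},\mu_j)$.

Let $u:Z_j\to\mathbb R$ agree with $\sum_{k<j}\varphi_k$ where this sum is finite, and let $v:X_j\to\mathbb R$ be a Borel function equal to $\varphi_j$ almost everywhere. By Proposition \ref{split}, $\lambda_j$ is concentrated on
\[
\{(z,x_j)\in\Spt(\lambda_j)\ :\ c_j(z,x_j)=u(z)+v(x_j)\}.
\]
So are $\lambda'_j$ and $\lambda''_j$, since both are at most $2\lambda_j$. As $\Spt(\lambda_j)$ is $c_j$-extreme, Theorem \ref{twomarginal} gives $\lambda'_j=\lambda''_j$, a contradiction.
\end{proof}

Theorem \ref{twomarginal} covers both kinds of extremality. The same proof therefore gives the version for partitions, \cite[Theorem 3.3]{AM}.

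\begin{theorem}[Ahmadpoor--Moameni]\label{mainP}
Let the spaces, measures and costs be as in Theorem \ref{main}, and let $P_j$ be a finite or countable ordered Borel partition of $X_j$. If $\lambda_j$ is $(c_j,P_j)$-extreme for every optimal plan $\lambda$ and every $j=2,\ldots,N$, then \eqref{MKP} has exactly one solution.
\end{theorem}

\begin{remark}
The statements in \cite{AM} also assume that $c$ is finite $\mu_1\otimes\cdots\otimes\mu_N$-almost everywhere. We did not use this. The potentials entered only through \eqref{contact}, so any $\mu_k$-measurable functions $\varphi_k:X_k\to[-\infty,\infty)$ satisfying \eqref{contact} would serve, integrable or not. Choosing the first index at which two plans differ is a short form of the induction on extreme points in \cite[Lemma 4.7]{MP} and \cite[Proposition 3.2]{AM}.
\end{remark}

\section{Appendix}\label{appendix}

Besides the Hahn--Jordan decomposition, bounded convergence and the inner regularity of finite Borel measures on Polish spaces, we have used two standard results. The first gives the existence of an optimal plan and \eqref{contact}, and it is used for the same purposes in \cite{AM}.

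\begin{theorem}[Kantorovich duality, see \cite{Kellerer}]\label{duality}
If $X_1,\ldots,X_N$ are Polish and $c:\prod_{k=1}^NX_k\to[0,\infty]$ is lower semi-continuous, then the infimum in \eqref{MKP} is attained and equals the supremum in \eqref{DMKP}.
\end{theorem}

The second says that the random draws in Lemma \ref{valley} can be made. It combines the disintegration theorem with the Ionescu Tulcea theorem.

\begin{theorem}[see {\cite[Chapter 6]{Kallenberg}}]
Let $X$ and $Y$ be Polish spaces.
\begin{enumerate}
\item A probability measure on $X\times Y$ with marginals $\tilde\mu$ and $\tilde\nu$ can be written as $p(y,dx)\,\tilde\nu(dy)$ and as $q(x,dy)\,\tilde\mu(dx)$, for some Borel probability kernels $p$ from $Y$ to $X$ and $q$ from $X$ to $Y$. These kernels are its conditional laws.
\item Let $\tilde\nu$ be a probability measure on $Y$, and let $p$ and $q$ be any Borel probability kernels from $Y$ to $X$ and from $X$ to $Y$. Then there is a random sequence $y_0,x_1,y_1,x_2,\ldots$ in which $y_0$ has law $\tilde\nu$ and, conditionally on the preceding terms, $x_n$ has law $p(y_{n-1},\cdot)$ and $y_n$ has law $q(x_n,\cdot)$.
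\end{enumerate}
\end{theorem}

\begin{thebibliography}{99}

\bibitem{AKM} N. Ahmad, H. K. Kim and R. J. McCann, Optimal transportation, topology and uniqueness, \emph{Bull. Math. Sci.} 1 (2011), 13--32.

\bibitem{AM} M. A. Ahmadpoor and A. Moameni, Uniqueness of optimal plans for multi-marginal mass transport problems via a reduction argument, arXiv:2305.08650.

\bibitem{AM2} M. A. Ahmadpoor and A. Moameni, Stratified Monge--Kantorovich optimal transport problems, arXiv:2404.13616.

\bibitem{Beiglbock} M. Beiglb\"ock, Cyclical monotonicity and the ergodic theorem, \emph{Ergodic Theory Dynam. Systems} 35 (2015), 710--713.

\bibitem{BS} V. Bene\v s and J. \v St\v ep\'an, The support of extremal probability measures with given marginals, in \emph{Mathematical Statistics and Probability Theory}, Vol. A, Reidel, Dordrecht, 1987, 33--41.

\bibitem{BC} S. Bianchini and L. Caravenna, On the extremality, uniqueness and optimality of transference plans, \emph{Bull. Inst. Math. Acad. Sin. (N.S.)} 4 (2009), 353--454.

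\bibitem{CMN} P.-A. Chiappori, R. J. McCann and L. Nesheim, Hedonic price equilibria, stable matching, and optimal transport: equivalence, topology, and uniqueness, \emph{Econom. Theory} 42 (2010), 317--354.

\bibitem{ELN} V. Ehrlacher, R. Lelotte and L. Nenna, A land of monotone plenty, bis repetita: from classical to weak optimal transport, arXiv:2606.19516.

\bibitem{GS} W. Gangbo and A. \'Swi\c ech, Optimal maps for the multidimensional Monge--Kantorovich problem, \emph{Comm. Pure Appl. Math.} 51 (1998), 23--45.

\bibitem{HW} K. Hestir and S. C. Williams, Supports of doubly stochastic measures, \emph{Bernoulli} 1 (1995), 217--243.

\bibitem{Kallenberg} O. Kallenberg, \emph{Foundations of Modern Probability}, 2nd ed., Springer, New York, 2002.

\bibitem{Kellerer} H. G. Kellerer, Duality theorems for marginal problems, \emph{Z. Wahrsch. Verw. Gebiete} 67 (1984), 399--432.

\bibitem{KP} Y.-H. Kim and B. Pass, A general condition for Monge solutions in the multi-marginal optimal transport problem, \emph{SIAM J. Math. Anal.} 46 (2014), 1538--1550.

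\bibitem{McR} R. J. McCann and L. Rifford, The intrinsic dynamics of optimal transport, \emph{J. \'Ec. polytech. Math.} 3 (2016), 67--98.

\bibitem{Moameni} A. Moameni, Supports of extremal doubly stochastic measures, \emph{Canad. Math. Bull.} 59 (2016), 381--391.

\bibitem{MP} A. Moameni and B. Pass, Solutions to multi-marginal optimal transport problems concentrated on several graphs, arXiv:1507.05923.

\bibitem{MR} A. Moameni and L. Rifford, Uniquely minimizing costs for the Kantorovitch problem, \emph{Ann. Fac. Sci. Toulouse Math.} (6) 29 (2020), 507--563.

\bibitem{MT} A. Moameni and R. Y. Temgoua, Uniqueness and dual attainment for constrained Monge--Kantorovich problems, arXiv:2612.49579.

\bibitem{Villani} C. Villani, \emph{Optimal Transport: Old and New}, Springer, Berlin, 2009.

\end{thebibliography}

\end{document}
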